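# The price of random projections for smooth cost-sensitive learning on manifolds

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how many random projections are needed for minimax optimal classification on a manifold when the conditional probability has higher order smoothness. Reeve and Brown showed that for Hölder exponents $\alpha<1$ the number depends only on the dimension and reach of the manifold and the regularity of the marginal. We determine the minimax rate, up to logarithms, as a function of the sample size $n$ and the number of projections, for every $\alpha>1$ and every margin exponent below half the dimension of the manifold. Logarithmically many projections suffice when $\alpha\le2$. When $\alpha>2$ an explicit power of $n$ is necessary for every data-independent linear map and every classifier, and is sufficient for subgaussian maps. The exponent is always below $1/3$, and may be arbitrarily close to it. We also determine the rate without projection. Under a margin condition this can be polynomially slower than the rate of Audibert and Tsybakov, even on hypersurfaces.

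## 1. Introduction

Random projections reduce the dimension of data without looking at it. Reeve and Brown (2017) proved that on a manifold this reduction can be statistically free. They determined the minimax rates for cost-sensitive classification, and showed that the nearest neighbour method attains them after projection onto a number of dimensions which does not grow with the sample size. The manifold enters their bounds only through its dimension $\gamma$ and its reach $\tau$.

Their minimax result concerns Hölder exponents $\alpha<1$. In Euclidean space smoother conditionals are learned faster (Audibert and Tsybakov, 2007), and Reeve and Brown propose extending their rates in this direction. It is natural to ask whether the projection would then still be free.

There is reason to doubt it. The reach allows a manifold to have bumps of width $r$ and height $r^2$, pointing in many different directions. These bumps barely affect distances, so a map may preserve distances well and still forget which way each bump points. Yet they change the value of a linear function by as much as $r^2$. When $\alpha>2$ this exceeds the accuracy $r^\alpha$ which we hope to achieve at scale $r$.

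We quantify this effect with upper and lower bounds which match up to logarithms. Our contributions are as follows.

- We determine the minimax rates without projection, both in a fixed ambient dimension and uniformly over all ambient dimensions. They are governed by an effective smoothness $a\le\alpha$ which depends on the margin exponent (Section 4).
- We determine the minimax rates with $h$ projections. For $\alpha>2$ the critical number of projections is $n^{2(a-2)/(2a+\gamma)}$ (Section 5).
- We construct a classifier which attains these rates from the projected data alone, without knowing the manifold (Section 6).

Sections 2 and 3 contain definitions and earlier work. Complete proofs are given in Appendices A to D.

## 2. Background I: Cost-sensitive classification

### 2.1. The classification problem

We observe $n$ independent examples $(X_i,Y_i)$ from a distribution $\mathbb P$ on $\mathbb R^d\times\{1,\dots,L\}$, where $L\ge2$. The marginal is $\mu$, and $\eta(x)$ is the vector of conditional class probabilities. We write $|\cdot|$ for the Euclidean norm, $B_r(x)$ for an open ball and $e(y)$ for the $y$th basis vector of $\mathbb R^L$.

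Predicting $i$ when the label is $j$ costs $\phi_{ij}\ge0$. We assume that $\Phi=(\phi_{ij})$ is *reasonable* in the sense of Elkan (2001), meaning that $\phi_{ii}<\phi_{ji}$ for $j\ne i$. For a probability vector $\pi$, the regret of a label and the margin are
$$D_\Phi(y,\pi)=e(y)^T\Phi\pi-\min_l e(l)^T\Phi\pi,\qquad M_\Phi(\pi)=\min\{D_\Phi(y,\pi):D_\Phi(y,\pi)>0\},$$
with $\min\emptyset=\infty$. The excess risk of a prediction $\hat y$ at an independent query $X\sim\mu$ is $\mathbb E[D_\Phi(\hat y,\eta(X))]$.

### 2.2. Distribution dependent bounds

Definitions 2.1 and 2.2 are those of Reeve and Brown (2017). Definition 2.3 extends their Hölder condition.

**Definition 2.1 (Regular marginal)** *The measure $\mu$ is regular with respect to a measure $\upsilon$ if it has a density with values in $[\nu_{\min},\nu_{\max}]$ on its support, and $\upsilon(\operatorname{supp}\mu\cap B_r(x))\ge c_0\,\upsilon(B_r(x))$ for all $x\in\operatorname{supp}\mu$ and $r<r_0$.*

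**Definition 2.2 (Margin condition)** *The margin condition holds if $\mu\{x:M_\Phi(\eta(x))\le\zeta\}\le C_\beta\zeta^\beta$ for all $\zeta\in(0,\zeta_{\max})$.*

**Definition 2.3 (Smooth conditional)** *Take $\alpha>1$ and $m=\lceil\alpha\rceil-1$. For $f:\mathbb R^d\to\mathbb R$, let $\|f\|_\alpha$ be the least $A$ such that, in operator norm and for all $x,x'$,*
$$\|D^jf(x)\|\le A\quad(1\le j\le m),\qquad\|D^mf(x)-D^mf(x')\|\le A|x-x'|^{\alpha-m}.$$
*The conditional is smooth if each coordinate $\eta_l$ agrees on $\operatorname{supp}\mu$ with a function $f_l$ satisfying $\|f_l\|_\alpha\le C_\alpha$.*

We let $\Gamma$ denote the list of constants in these definitions, and write
$$\Delta_n(t)=n^{-t/(2t+\gamma)}.$$
For binary classification with a marginal which is regular for Lebesgue measure on $\mathbb R^\gamma$, Audibert and Tsybakov (2007) showed that the minimax rate is $\Delta_n(\alpha)^{1+\beta}$ when $\alpha\beta\le\gamma$. We call this the *flat rate*.

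## 3. Background II: Manifolds and random projections

### 3.1. Manifolds

Let $\mathcal M\subset\mathbb R^d$ be a compact $C^\infty$ submanifold of dimension $\gamma$, without boundary. We write $V_{\mathcal M}$ for its volume measure and $P_x$ for the orthogonal projection onto its tangent space at $x$. By Federer (1959, Theorem 4.18), $\mathcal M$ has reach at least $\tau$ if and only if
$$|(I-P_x)(y-x)|\le|y-x|^2/(2\tau)\quad\text{for all }x,y\in\mathcal M.\tag{1}$$
We let $\mathcal P_d$ denote the class of distributions which satisfy Definitions 2.2 and 2.3, and whose marginal is regular with respect to $V_{\mathcal M}$ for some such manifold of reach at least $\tau$.

### 3.2. Random projections

A *subgaussian random projection* is a map $\varphi(x)=h^{-1/2}Vx$, where the $h$ rows of $V$ are independent, identically distributed, isotropic and subgaussian. Building on Chaudhuri and Dasgupta (2014) and Dirksen (2016), Reeve and Brown proved the following.

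**Theorem 1 (Reeve and Brown, 2017)** *For $\alpha\in(0,1)$, $\beta\in(0,\gamma/\alpha)$ and suitable constants $\Gamma$, the minimax rate on a manifold is the flat rate, with constants determined by $\Phi,\gamma,\tau,\Gamma$. With probability $1-\delta$ it is attained by nearest neighbours after a subgaussian random projection, whose dimension depends only on $\gamma,\tau,\Gamma,\delta$ and the subgaussian norm.*

More generally, a *learner with $h$ projections* consists of a random linear map $\varphi:\mathbb R^d\to\mathbb R^h$ and a possibly randomised prediction rule. The map may have any distribution, but is independent of the data. The rule sees $\varphi$, the pairs $(\varphi X_i,Y_i)$ and the projected query $\varphi X$. We define
$$\mathcal E_n(h,d)=\inf_{\text{learners}}\ \sup_{\mathbb P\in\mathcal P_d}\mathbb E[D_\Phi(\hat y,\eta(X))].$$
Thus $\mathcal E_n(d,d)$ is the ordinary minimax excess risk. The dimension-free quantities are
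$$\mathcal E_n=\sup_d\mathcal E_n(d,d),\qquad\mathcal E_n(h)=\sup_d\mathcal E_n(h,d).$$

### 3.3. Higher order smoothness on manifolds

Intrinsic rates for smooth regression go back to Bickel and Li (2007). Hamm and Steinwart (2021) obtain them for every smoothness on sets of low box dimension, with a factor $\log^{d+1}n$. Jiao et al. (2023) obtain constants which are polynomial in $d$. Another approach bounds higher derivatives of the charts of the manifold, as in Seo and Kim (2026). All of these estimators see the original features.

With projected features, Guhaniyogi and Dunson (2016) obtain near optimal regression rates on a fixed manifold for smoothness at most two. For linear predictors, Maillard and Munos (2009) and Reeve and Kabán (2021) trade the number of projections against the error in projected inner products. That error also appears in our upper bound. We know of no earlier lower bound on the number of projections needed to exploit higher order smoothness.

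### 3.4. Motivating questions

Suppose that we control only the dimension and reach of the manifold. How much smoothness can a classifier exploit? How much of it survives $h$ projections? Can another data-independent linear map do better than a subgaussian one?

From now on $\alpha>1$ and $0<\beta<\gamma/2$. For $\alpha>2$ this includes the usual range $\alpha\beta\le\gamma$. The letters $c,C$ denote positive constants, which may change from line to line. They depend only on $\Phi,\gamma,\tau,\Gamma$ and, where relevant, the subgaussian norm. A subscript $d$ indicates further dependence on $d$. All statements are for $n$ larger than a constant of the same kind.

As in Theorem 1, the lower bounds require a sufficiently rich class. We assume that $\nu_{\min}\le1$ and $\nu_{\max}\ge3^\gamma$, that $c_0,r_0$ are small in terms of $\gamma,\tau$, and that $\zeta_{\max}$ is small in terms of $\Phi$.

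## 4. Minimax rates without projection

To measure the price of projecting we first need the rate without it. For $p>0$ define
$$\bar\alpha(p)=\frac{\gamma(2+p)}{\gamma+p\beta}.$$
Since $0<2\beta<\gamma$, this function is increasing, and $2<\bar\alpha(p)<\min\{2+p,\gamma/\beta\}$. We set
$$p_*=\min\{\alpha-1,\ 2,\ \gamma/2\},\qquad a=\min\{\alpha,\bar\alpha(p_*)\},\qquad a_0=\min\{\alpha,\bar\alpha(\alpha-1)\}.$$

**Theorem 2**

*(1) For each fixed $d\ge\gamma+1$,*
$$c\,n^{-\frac{a_0(1+\beta)}{2a_0+\gamma}}\le\mathcal E_n(d,d)\le C_d\,n^{-\frac{a_0(1+\beta)}{2a_0+\gamma}}\log^3n.$$

*(2) Uniformly over the ambient dimension,*
$$c\,n^{-\frac{a(1+\beta)}{2a+\gamma}}\le\mathcal E_n\le C\,n^{-\frac{a(1+\beta)}{2a+\gamma}}\log^3n.$$

*The logarithm may be omitted from (1) if $\alpha<\bar\alpha(\alpha-1)$, and from (2) if $\alpha<\bar\alpha(p_*)$. The lower bounds hold even if the learner knows the manifold and the marginal.*

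In particular, the flat rate fails for hypersurfaces of reach $\tau$ as soon as $\alpha(\alpha-1)\beta>\gamma$. There is no such polynomial loss for squared error regression in a fixed dimension (Hamm and Steinwart, 2021).

The margin condition accounts for the difference. It confines the difficult points to a set of small measure, so an adversary needs only a sparse family of bumps, of width $r$ and spacing $s\gg r$. A function which varies on the slow scale $s$ can then choose its sign freely on each bump, with amplitude $s^pr^2$. The three terms in $p_*$ correspond to three ways of doing this (Appendix A).

## 5. Minimax rates with random projections

We now state our main result.

**Theorem 3**

*(1) For every $h\ge1$,*
$$\mathcal E_n(h)\ge c\left[n^{-\frac{a(1+\beta)}{2a+\gamma}}+\left(n\,h^{\gamma/4}\right)^{-\frac{2(1+\beta)}{4+\gamma}}\right].$$

*(2) For every $d$ and every subgaussian random projection with $h\ge C\log n$, there is a rule whose excess risk on $\mathcal P_d$ is at most*
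$$C\left[n^{-\frac{a(1+\beta)}{2a+\gamma}}\log^3n+\left(n\,(h/\log n)^{\gamma/4}\right)^{-\frac{2(1+\beta)}{4+\gamma}}\right].$$
*The factor $\log^3n$ may be omitted if $\alpha<\bar\alpha(p_*)$.*

*(3) For each fixed $d$ and every $1\le h<d-\gamma$ we have $\mathcal E_n(h,d)\ge c_d\,n^{-2(1+\beta)/(4+\gamma)}$.*

Thus a bounded number of projections caps the usable smoothness at two. By part (3) this already happens when just $\gamma+1$ dimensions are discarded. The conditionals which witness this cap agree with affine functions on the support of the marginal.

**Corollary 4** *Let*
$$\vartheta=\max\left\{0,\ \frac{2(a-2)}{2a+\gamma}\right\}.$$
*If $h\ge Cn^\vartheta\log n$ then $\mathcal E_n(h)\le C\mathcal E_n\log^3n$. If $1\le h\le n^{\vartheta'}$ for a fixed $\vartheta'<\vartheta$, then $\mathcal E_n(h)/\mathcal E_n$ grows at least as a positive power of $n$. We have $\vartheta>0$ if and only if $\alpha>2$. Moreover $\vartheta<1/3$, and the supremum of $\vartheta$ over $\alpha,\beta,\gamma$ is $1/3$.*

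**Proof** The two terms in Theorem 3(1) are equal at $h=n^{2(a-2)/(2a+\gamma)}$. The first two claims therefore follow from Theorems 2 and 3. The third holds since $\bar\alpha(p_*)>2$. Since $a<2+p_*$ and $2p_*\le\min\{4,\gamma\}$, we have $\vartheta<2p_*/(4+2p_*+\gamma)\le1/3$. For the supremum, take $\alpha=\gamma=4$ and let $\beta\to0$. ∎

**Example:** Take $\gamma=4$, $\alpha=3$ and $\beta=1$, and ignore logarithms. The flat rate is $n^{-3/5}$, whilst the rate on manifolds of reach $\tau$ is $n^{-4/7}$. With $h$ projections the rate is $n^{-4/7}+(nh)^{-1/2}$, so $n^{1/7}$ projections are necessary and sufficient.

## 6. A classifier for projected data

Local polynomial fitting in $\gamma$ coordinates leaves a residual of order $r^2$, caused by the bumps of the manifold. To first order, this residual is the inner product of $\nabla f_l$ with the displacement of the point from a local affine chart. The projected displacement is observable. The gradient varies slowly, so information about it can be pooled over many neighbourhoods.

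We treat three settings together.

- **Projected:** $\varphi$ is subgaussian, $p=p_*$ and $\epsilon=C_1\sqrt{\log n/h}\le1/2$, with $C_1$ fixed in Lemma B.1.
- **Unprojected:** $\varphi$ is the identity, $p=p_*$ and $\epsilon=0$.
- **Fixed dimension:** $\varphi$ is the identity, $p=\alpha-1$ and $\epsilon=0$. Here constants may depend on $d$.

The target accuracy and the bandwidth are
$$\Delta=\max\left\{\Delta_n(\alpha),\ \Delta_n(\bar\alpha(p))(\log n)^{\frac3{2+\beta}},\ \epsilon^{\frac\gamma{4+\gamma}}\Delta_n(2)\right\},\qquad r=(n\Delta^2)^{-1/\gamma}.\tag{2}$$
The classifier proceeds as follows.

1. Insert the query at a uniformly random position among the training points. This gives $N=n+1$ points $x_i$, of which we see $z_i=\varphi x_i$.
2. Draw fair coins $B_i\in\{0,1\}$, except that $B_i=0$ at the query. For each class $l$ set $\mathbf y^l_i=2B_i\mathbb 1\{Y_i=l\}$.
3. Divide the points into cells of radius $r$, and give each cell $\gamma$ affine coordinates. Let $\Pi$ be the orthogonal projection of $\mathbb R^N$ onto the cellwise polynomials of degree at most $m$ (Appendix B).
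4. Construct a finite set $\mathcal G\subset\mathbb R^N$ of candidate residuals (Appendix C). Use pairwise tests on $(I-\Pi)\mathbf y^l$ to select $\hat g^l\in\mathcal G$ (Appendix D).
5. Estimate $\eta_l(x_i)$ by $(\Pi\mathbf y^l+\hat g^l)_i$, and predict a label of least estimated cost at the query.

**Theorem 5** *In each of the three settings, this classifier has excess risk at most $C\Delta^{1+\beta}$ for every $\mathbb P\in\mathcal P_d$.*

Theorem 5 implies the upper bounds in Theorems 2 and 3. Indeed, when $\alpha<\bar\alpha(p)$ the first term in the maximum (2) dominates the second, which removes the logarithm.

The usual analysis of a plug-in rule needs accuracy $\Delta$ at every point, which an isolated bump prevents. Instead we split the error into two parts. The first is subgaussian at scale $\Delta$ at each point, and the second has mean square of order $\Delta^{2+\beta}$. Each part costs $\Delta^{1+\beta}$ in excess risk. The tests in step 4 ignore small discrepancies in order to produce this splitting.

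## 7. Discussion

For manifolds controlled by their reach, we have shown that logarithmically many projections preserve the minimax rate exactly when $\alpha\le2$, and we have found the polynomial number required beyond that point. Subgaussian maps are optimal among data-independent linear maps, up to logarithms.

Several questions remain. Our upper bound has logarithmic factors and requires $h\ge C\log n$. The classifier uses the parameters of the class and searches a large net, so it is neither adaptive nor computationally efficient. The manifolds in our lower bounds vary with $n$, and we make no claim about the asymptotics on a single smooth manifold. Definition 2.2 permits ties between labels, and our lower bounds use them, as does that of Reeve and Brown. The exponent $\bar\alpha$ may change if ties are forbidden. Finally, it would be interesting to know how much is saved by drawing a fresh projection for each example.

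## Appendix A. Lower bounds

We use two known consequences of the reach, recorded in Reeve and Brown (2017, Lemmas A.6 and G.2). For $x,y\in\mathcal M$ and $s<\tau/8$,
$$4^{-\gamma}v_\gamma s^\gamma\le V_{\mathcal M}(B_s(x))\le4^\gamma v_\gamma s^\gamma,\qquad\|P_x-P_y\|\le\sqrt{8|x-y|/\tau},\tag{3}$$
where $v_\gamma$ is the volume of the unit ball in $\mathbb R^\gamma$. We also use their reduction from a cost matrix to a two point problem. Write $\boldsymbol n(t)=(1-t)e(1)+te(2)$.

**Lemma A.1 (Reeve and Brown, 2017, Lemma A.1)** *There are $\kappa\in(0,1)$ and $t_\Phi,c_\Phi>0$ such that for all $\Delta\in(0,t_\Phi)$ and all labels $y$,*
$$\sum_{\sigma=\pm1}D_\Phi(y,\boldsymbol n(\kappa+\sigma\Delta))\ge\min_{\sigma=\pm1}M_\Phi(\boldsymbol n(\kappa+\sigma\Delta))\ge c_\Phi\Delta.$$

We may take $t_\Phi\le\min\{\kappa,1-\kappa\}/2$. Our assumption on $\zeta_{\max}$ is that $\zeta_{\max}\le M_\Phi(\boldsymbol n(\kappa))$.

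Write points of $\mathbb R^d$ as $(u,t)\in\mathbb R^\gamma\times\mathbb R^{d-\gamma}$. For $r$ a power of $1/3$, divide $[0,1]^\gamma$ into cubes of side $r$. The *core* of a cube is the concentric closed cube of one third the side. Let $S$ be the union of the cores, and let $U$ be uniform on $S$.

Call a smooth map $\Psi:\mathbb R^\gamma\to\mathbb R^{d-\gamma}$ *admissible* if $\|D\Psi\|\le1/2$ and $\|D^2\Psi\|\le1/(8\tau)$ everywhere. Perturbations of this kind are standard in manifold estimation (Genovese et al., 2012; Aamari and Levrard, 2019).

**Lemma A.2** *If $\Psi$ is admissible, then the law of $(U,\Psi(U))$ is regular on a manifold of reach at least $\tau$.*

**Proof** Fix a compact smooth hypersurface $\mathcal M_0\subset\mathbb R^{\gamma+1}\subseteq\mathbb R^d$ of reach at least $12\tau$ which contains $[0,1]^\gamma\times\{0\}$. For example, dilate the boundary of a smooth convex body with a flat face. Let $H(u,t)=(u,t+\Psi(u))$ and $\mathcal M=H(\mathcal M_0)$.

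The map $H$ is a diffeomorphism with $\|DH\|\le3/2$ and $|H(y)-H(x)|\ge|y-x|/2$. For $x,y\in\mathcal M_0$, the vector $DH(x)P_x(y-x)$ is tangent to $\mathcal M$ at $H(x)$. Its distance from $H(y)-H(x)$ is at most
$$\frac{|y-x|^2}{16\tau}+\frac32\cdot\frac{|y-x|^2}{24\tau}\le\frac{|H(y)-H(x)|^2}{2\tau}.$$
By (1), $\mathcal M$ has reach at least $\tau$.

The graph map has Jacobian in $[1,(5/4)^{\gamma/2}]$, so the density lies in $[1,3^\gamma]$. For $u\in S$ and $s<\min\{1,\tau/8\}$, the part of the support within distance $s$ of $(u,\Psi(u))$ has volume at least $\operatorname{Leb}(S\cap B_{s/2}(u))\ge c_\gamma s^\gamma$. For the last inequality, use the core containing $u$ if $s\le8\sqrt\gamma\,r$. Otherwise use the cores of all cubes meeting $B_{s/4}(u)$. Comparison with (3) completes the proof. ∎

The next lemma is Assouad's argument with side information. The *affinity* of two laws is $\int\min\{dP,dQ\}$.

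**Lemma A.3** *Take distinct cubes $Q_1,\dots,Q_K$ of side $r$, a constant $A$, and $\Delta\in(0,t_\Phi)$ with*
$$Kr^\gamma\le C_\beta(c_\Phi\Delta)^\beta,\qquad nr^\gamma\Delta^2\le A.\tag{4}$$
*Let $\sigma$ be uniform on $\{\pm1\}^K$. Let $(\Psi,f)$ be random, with $\Psi$ admissible and $\|f\|_\alpha\le C_\alpha$. Suppose that $f(u,\Psi(u))$ equals $\sigma_j\Delta$ on the core of $Q_j$ and vanishes on all other cores. Then the distribution with $X=(U,\Psi(U))$ and $\eta=\boldsymbol n(\kappa+f)$ lies in $\mathcal P_d$.*

*Suppose further that a rule sees $(U_i,Y_i)_{i\le n}$, the query $U$ and variables $\omega=(\omega_0,\dots,\omega_K)$, where:*

*(i) given $\sigma$, the variable $\omega$ is independent of $((U_i,Y_i)_{i\le n},U)$;*

*(ii) $\omega_0$ is independent of $\sigma$, and given $\omega_0$ the pairs $(\sigma_j,\omega_j)$ are independent;*

*(iii) with probability at least $1/12$ over $\omega_0$, for each $j$ the conditional laws of $\omega_j$ given $\sigma_j=1$ and $\sigma_j=-1$ have affinity at least $1/8$.*

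*Then its average excess risk is at least $cKr^\gamma\Delta$, where $c$ depends only on $\Phi$ and $A$.*

**Proof** The margin is at least $c_\Phi\Delta$ on the $K$ chosen cores, which have total mass $Kr^\gamma$. It is at least $\zeta_{\max}$ on the other cores. So (4) and Lemma A.2 give membership of $\mathcal P_d$.

Fix $j$. Condition on a value of $\omega_0$ as in (iii), and on $(\sigma_k,\omega_k)_{k\ne j}$. The two possible laws of the sample have Kullback–Leibler divergence at most $Cnr^\gamma\Delta^2$. Hence their affinity is at least $e^{-CA}/2$ (Tsybakov, 2009, Lemma 2.6). The affinity of product measures is at least the product of the affinities. Thus the two joint laws of the sample and $\omega_j$ have affinity at least $e^{-CA}/16$.

By Lemma A.1, the average regret at any query in the core of $Q_j$ is then at least $c_\Phi\Delta e^{-CA}/32$. This core has mass $r^\gamma$. Integrating and summing over $j$ gives the result. ∎

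Fix a smooth $\psi:\mathbb R^\gamma\to[0,1]$ which equals $1$ on $[-1/6,1/6]^\gamma$ and vanishes outside $[-1/3,1/3]^\gamma$. For a cube $Q$ with centre $o$ and side $s$, set $\psi_Q(u)=\psi((u-o)/s)$. Fix smooth compactly supported functions $\chi,\chi_0$ on $\mathbb R$ with $\chi(t)=t$ and $\chi_0(t)=1$ on $[-1,1]$. Below, $\lambda>0$ is a sufficiently small constant, and unused coordinates of $\Psi$ are zero.

**Proposition A.1** *The lower bounds in Theorem 2 hold.*

**Proof** In this proof $\Psi$ is deterministic. So $X$ is a known function of $U$, and Lemma A.3 applies with constant $\omega$.

*The flat construction.* Suppose that $\alpha\beta<\gamma$, as is the case if $a=\alpha$ or $a_0=\alpha$. Following Audibert and Tsybakov, take $r\asymp n^{-1/(2\alpha+\gamma)}$, $\Delta=\lambda r^\alpha$, $\Psi=0$ and $f=\Delta\sum_j\sigma_j\psi_{Q_j}(u)$. Use $K=\lfloor c\Delta^\beta r^{-\gamma}\rfloor$ cubes, a number which tends to infinity. Lemma A.3 gives the lower bound $c\Delta_n(\alpha)^{1+\beta}$.

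*Sparse bumps.* Let $s\in[3r,1]$ be a power of $1/3$. Let $E_1,\dots,E_K$ be the $K=s^{-\gamma}$ cubes of side $s$. Let $Q_j$ be the central cube of side $r$ in $E_j$, so that $\psi_{E_j}=1$ on $Q_j$. We give three constructions.

(a) For $p=\alpha-1$, take $t\in\mathbb R$ and
$$\Psi=\lambda r^2\sum_j\psi_{Q_j},\qquad f(u,t)=\lambda s^\alpha\chi(t/s)\sum_j\sigma_j\psi_{E_j}(u).$$

(b) For $p=2$, take $t=(t',t'')\in\mathbb R^K\times\mathbb R^K$ and
$$\Psi=\lambda\big((r^2\psi_{Q_j})_j,(s^2\psi_{E_j})_j\big),\qquad f(u,t)=\lambda\chi_0(|t|^2)\sum_j\sigma_jt'_jt''_j.$$

(c) For $p=\gamma/2$, take $t\in\mathbb R^K$ and
$$\Psi=\lambda(r^2\psi_{Q_j})_j,\qquad f(u,t)=\lambda\chi\Big(K^{-1/2}\sum_j\sigma_jt_j\Big).$$

Bumps of equal size have disjoint supports, so each $\Psi$ is admissible. In (a) we have $\|D^kf\|\le C\lambda s^{\alpha-k}$ for $k\le m+1$, which gives $\|f\|_\alpha\le C\lambda$. The same conclusion holds in (b) and (c), because the quadratic and linear forms have norm at most one whatever the value of $K$.

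In each case $f(u,\Psi(u))$ has the form required by Lemma A.3. In (a) and (c) we have $\Delta=\lambda^2s^pr^2$, and in (b) we have $\Delta=\lambda^3s^pr^2$.

Put $\theta=(\gamma-2\beta)/(\gamma+p\beta)\in(0,1)$ and $\bar\alpha=\bar\alpha(p)$. Then $2+p\theta=\bar\alpha$ and $\gamma(1-\theta)=\bar\alpha\beta$. Choose $r$ within a factor of three of $n^{-1/(2\bar\alpha+\gamma)}$, and $s$ within a factor of three of $A_1r^\theta$, for a constant $A_1$. For large $n$ we have $3r\le s\le1$, and
$$\Delta\asymp A_1^pr^{\bar\alpha},\qquad Kr^\gamma\asymp A_1^{-\gamma}r^{\bar\alpha\beta}.$$
So (4) holds, for some constant $A$, once $A_1$ is large. Lemma A.3 gives the lower bound $c\Delta_n(\bar\alpha(p))^{1+\beta}$.

The flat construction and (a) need only $d\ge\gamma+1$, which proves part (1). All four constructions together prove part (2). ∎

**Proposition A.2** *Take $1\le h<d-\gamma$, and set*
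$$k=\min\{2h,d-\gamma\},\qquad\varepsilon=\sqrt{k-h}/k,\qquad\Delta_*=\varepsilon^{\gamma/(4+\gamma)}\Delta_n(2).$$
*If $n\Delta_*^{2+\beta}\ge C$, then $\mathcal E_n(h,d)\ge c\Delta_*^{1+\beta}$.*

**Proof** Let $r_*=(n\Delta_*^2)^{-1/\gamma}\le1$, and note that $\Delta_*=\varepsilon r_*^2$. Take a power $r$ of $1/3$ in $[r_*/3,r_*]$ and set $\Delta=\lambda^2\varepsilon r^2$. Choose $K=\lfloor c\Delta^\beta r^{-\gamma}\rfloor$ cubes, with $c$ small enough for (4). The hypothesis ensures that $K\ge1$.

Let $w$ be uniform on the unit sphere of $\mathbb R^k$. Given $w$, let $g_1,\dots,g_K$ be independent standard Gaussian vectors in $w^\perp$, each conditioned on $|g_j|\le10\sqrt k$. Draw $(w,g)$, $\sigma$ and $\varphi$ independently. Define
$$\theta_j=\varepsilon\sigma_jw+g_j/\sqrt k,\qquad\Psi=\lambda r^2\sum_j\psi_{Q_j}\theta_j,\qquad f(u,t)=\lambda\chi(\langle w,t\rangle).$$
Since $|\theta_j|\le11$, the map $\Psi$ is admissible. Since $\langle w,\theta_j\rangle=\varepsilon\sigma_j$, the function $f$ takes the values required by Lemma A.3.

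Write $\varphi_2(t)=\varphi(0,t)$ for $t\in\mathbb R^k$. Reveal $\omega_0=(\varphi,w)$ and $\omega_j=\varphi_2\theta_j$ to the learner. Each projected point is a function of $\omega$ and the corresponding $U_i$ or $U$, so every learner with $h$ projections is a rule of the kind in Lemma A.3. Conditions (i) and (ii) hold by construction. It remains to check (iii).

Let $P$ be the orthogonal projection onto a $(k-h)$-dimensional subspace of $\ker\varphi_2$. Given $\varphi$, the variable $|Pw|^2$ has mean $(k-h)/k$ and second moment
$$\frac{(k-h)(k-h+2)}{k(k+2)}\le3\Big(\frac{k-h}k\Big)^2.$$
By the Paley–Zygmund inequality, $|Pw|^2\ge(k-h)/(2k)$ with probability at least $1/12$. On this event put $w'=Pw/|Pw|^2$. Then $\varphi_2w'=0$, $w'-w\in w^\perp$ and $|w'-w|\le|w'|\le\sqrt{2k/(k-h)}$. Hence, for every $g\in w^\perp$,
$$\varphi_2\Big(-\varepsilon w+\frac g{\sqrt k}\Big)=\varphi_2\Big(\varepsilon w+\frac{g+g_0}{\sqrt k}\Big),\qquad g_0=2\varepsilon\sqrt k\,(w'-w),$$
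and $|g_0|\le2\sqrt2$.

So flipping $\sigma_j$ has the same effect on $\omega_j$ as shifting $g_j$ by $g_0$. Two standard Gaussians whose means differ by $g_0$ have affinity at least $\Pr\{|N(0,1)|\ge\sqrt2\}>0.15$. Applying a common map cannot decrease the affinity. By Markov's inequality, the conditioning on $|g_j|$ changes each law by at most $0.01$ in total variation. This proves (iii), and Lemma A.3 gives the bound $cKr^\gamma\Delta\ge c\Delta_*^{1+\beta}$. ∎

**Proof of Theorem 3(1) and 3(3)** Since $\mathcal E_n(h)\ge\mathcal E_n$, Proposition A.1 gives the first term in part (1). For the second, take $d=2h+\gamma$, so that $\varepsilon=1/(2\sqrt h)$ and $\Delta_*\asymp(nh^{\gamma/4})^{-2/(4+\gamma)}$. If $\Delta_*\le\Delta_n(a)$ then the first term dominates. Otherwise $n\Delta_*^{2+\beta}\ge n^{(\gamma-a\beta)/(2a+\gamma)}\to\infty$, and Proposition A.2 applies.

In part (3) we have $\varepsilon\ge1/d$. So $n\Delta_*^{2+\beta}\ge c_dn^{(\gamma-2\beta)/(4+\gamma)}\to\infty$, and Proposition A.2 applies again. ∎

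## Appendix B. Cells and charts

In the remaining appendices we fix $\mathbb P\in\mathcal P_d$ and take $\Delta,r$ from (2). All choices made by the classifier are understood to be measurable.

For $A,t>0$, the inequality $\Delta\ge Ar^t$ is equivalent to $\Delta\ge A^{\gamma/(2t+\gamma)}\Delta_n(t)$. Moreover
$$\frac{3p}{\gamma+p\beta}\cdot\frac\gamma{2\bar\alpha(p)+\gamma}=\frac{3p}{4+\gamma+p(2+\beta)}\le\frac3{2+\beta}.$$
Therefore
$$\Delta\ge r^\alpha,\qquad\Delta\ge\epsilon r^2,\qquad\Delta\ge r^{\bar\alpha(p)}(\log n)^{3p/(\gamma+p\beta)}.\tag{5}$$
Also $n^{-1/2}\le\Delta\le n^{-c}$, so $r\to0$ and $nr^\gamma=\Delta^{-2}\ge n^{2c}$.

By (3) and regularity,
$$cs^\gamma\le\mu(B_s(x))\le Cs^\gamma\qquad(x\in\operatorname{supp}\mu,\ s\le1).\tag{6}$$
For a polynomial $q$ on a tangent space, let $\|q\|$ be the Euclidean norm of its coefficients in orthonormal coordinates.

**Lemma B.1** *With probability at least $1-C/n$, the following event $\Omega$ occurs. It depends only on $\varphi$ and $x_1,\dots,x_N$.*

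*(a) Whenever $v,w$ lie in the span of some $2\gamma+3$ of the vectors $x_i$ and $\nabla f_l(x_i)$,*
$$|\langle\varphi v,\varphi w\rangle-\langle v,w\rangle|\le\epsilon|v||w|.$$
*In particular $|v|/2\le|\varphi v|\le2|v|$.*

*(b) For each index $o$, the ball $B_{2r}(x_o)$ contains at most $Cnr^\gamma$ of the points.*

*(c) For each index $o$ and each polynomial $q$ of degree at most $m$ on the tangent space at $x_o$,*
$$\sum_{i:\,|x_i-x_o|<r/4}q\big(P_{x_o}(x_i-x_o)/r\big)^2\ge cnr^\gamma\|q\|^2.$$

**Proof** Part (a) is trivial for the identity. For a subgaussian map and a fixed subspace of dimension $k$, set $\delta=(\sqrt k+t)/\sqrt h$. With probability at least $1-2e^{-t^2}$, the inequality holds on that subspace with $C\max\{\delta,\delta^2\}$ in place of $\epsilon$ (Vershynin, 2018, Theorem 4.6.1). There are at most $((L+1)N)^{2\gamma+3}$ subspaces, and they are independent of $\varphi$. Take $t=C\sqrt{\log n}$, and then take $C_1$ large.

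For (c), fix $x\in\operatorname{supp}\mu$. For small $r$, (1) and (3) give
$$|P_x(y-y')|\ge|P_{y'}(y-y')|-\|P_x-P_{y'}\|\,|y-y'|\ge|y-y'|/2$$
for $y,y'\in\mathcal M\cap B_r(x)$. Let $\nu$ be the image of $r^{-\gamma}\mu|_{B_{r/4}(x)}$ under $y\mapsto P_x(y-x)/r$. Then $\nu$ is supported in the unit ball and has density at most $2^\gamma\nu_{\max}$. By (6) it has mass at least $c$.

By compactness, $\operatorname{Leb}\{|u|\le1:|q(u)|\le t\}\to0$ as $t\to0$, uniformly over $\|q\|=1$. Hence $\int q^2d\nu\ge c\|q\|^2$.

Given $x_o$, the Gram matrix of the monomials over the other $n$ points therefore has expectation at least $cnr^\gamma I$. Each entry is a sum of independent terms which are bounded by one and have variance at most $Cr^\gamma$. Bernstein's inequality and a union bound give (c), and likewise (b), with failure probability at most $CN\exp(-cnr^\gamma)\le C/n$. ∎

For $s\le1$, choose a maximal $s$-separated subset of $\{z_i\}$, and assign each index to a nearest member of it. This partitions the indices into *cells at scale $s$*.

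A *chart* for a cell $Q$ with centre $o$ consists of anchors $k_1,\dots,k_\gamma\in Q$ and coordinates $b_i\in[-1,1]^\gamma$ for $i\in Q$. It defines
$$\bar x_i=x_o+\sum_{t=1}^\gamma b_{it}(x_{k_t}-x_o),\qquad v_i=x_i-\bar x_i.$$
By linearity, $\varphi v_i$ is computable from the projected points. The classifier chooses a chart which minimises $\max_{i\in Q}|\varphi v_i|$.

**Lemma B.2** *On $\Omega$ there are at most $Cs^{-\gamma}$ cells at scale $s$. Each satisfies*
$$\{i:|x_i-x_o|<s/4\}\subseteq Q\subseteq\{i:|x_i-x_o|<2s\},$$
*and its chosen chart has $|v_i|+|\varphi v_i|\le Cs^2$ for all $i\in Q$.*

**Proof** The inclusions follow from Lemma B.1(a), together with separation and maximality. The original centres are $s/2$-separated, so (6) bounds their number.

Put $u_i=P_{x_o}(x_i-x_o)$. Choose from these vectors a basis of their span with maximal volume. This is a barycentric spanner in the sense of Awerbuch and Kleinberg (2008). By Cramer's rule $u_i=\sum_tb_{it}u_{k_t}$ with $|b_{it}|\le1$, where we pad with zero coefficients if the span has dimension below $\gamma$.

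For this chart the tangential parts cancel in $v_i$, so (1) gives $|v_i|\le Cs^2$. For every chart, $v_i$ lies in the span of $\gamma+2$ points, so $|v_i|$ and $|\varphi v_i|$ agree within a factor of two. The bound therefore passes to the chosen chart. ∎

Let $\Pi$ be the orthogonal projection onto those vectors in $\mathbb R^N$ which, on each cell at scale $r$, are polynomials of degree at most $m$ in $b_i$.

**Lemma B.3** *On $\Omega$, for every $i$ we have $\sum_j\Pi_{ij}^2\le C\Delta^2$ and $\sum_j|\Pi_{ij}|\le C$.*

**Proof** Fix a cell $Q$ at scale $r$ with its chosen chart. With $u_i$ as above, define a linear map by $Ab=\sum_tb_tu_{k_t}/r$. Then $|Ab_i|\le C$ and $|u_i/r-Ab_i|=|P_{x_o}v_i|/r\le Cr$. So $|q(u_i/r)-q(Ab_i)|\le Cr\|q\|$. For small $r$, Lemma B.1(b) and (c) now give
$$\sum_{i\in Q}q(Ab_i)^2\ge cnr^\gamma\|q\|^2.$$
Taking $q$ linear shows that $A$ is invertible. Thus every polynomial in $b_i$ is a polynomial of the same degree in $Ab_i$, and
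$$\sum_j\Pi_{ij}^2=\Pi_{ii}=\sup_{q\ne0}\frac{q(Ab_i)^2}{\sum_{j\in Q}q(Ab_j)^2}\le\frac C{nr^\gamma}=C\Delta^2.$$
The row has at most $Cnr^\gamma$ nonzero entries, so the second bound follows from the Cauchy–Schwarz inequality. ∎

## Appendix C. Approximating the residual

Write $\mathbf f^l=(f_l(x_i))_{i\le N}$. Our goal in this section is the following.

**Proposition C.1** *There is a constant $C_2\ge1$ and a finite set $\mathcal G\subset\mathbb R^N$, determined by the projected points, such that on $\Omega$*
$$\log\#\mathcal G\le C(r^2/\Delta)^{\gamma/p}\log^3n,\qquad\max_l\min_{g\in\mathcal G}\|(I-\Pi)\mathbf f^l-g\|_\infty\le C_2\Delta.$$

We require two standard results.

**Lemma C.1 (Kiefer and Wolfowitz, 1960)** *Let $W\subseteq\mathbb R^N$ be a subspace of dimension $k$. There is a probability vector $\pi$ and a basis $e_1,\dots,e_k$ of $W$, orthonormal in $L^2(\pi)$, such that $\sum_te_t(i)^2\le k$ for every $i$.*

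**Lemma C.2** *Let $\Xi_1,\dots,\Xi_N$ be vectors of norm at most $B$ in a Euclidean space. The set $\{(\langle w,\Xi_i\rangle)_{i\le N}:|w|\le A\}$ has a $\Delta$-net in $\|\cdot\|_\infty$ of log-cardinality at most $C(AB/\Delta)^2\log(2N)$.*

Lemma C.2 is the dual Sudakov inequality of Pajor and Tomczak-Jaegermann (1986), applied to the seminorm $\max_i|\langle w,\Xi_i\rangle|$. See also Zhang (2002).

**Proof of Proposition C.1** Fix $f=f_l$, and let $\bar x_i,v_i$ refer to the charts at scale $r$. On each cell, $\bar x_i$ is an affine function of $b_i$ and lies within $Cr$ of the centre. By Taylor's theorem, $f(\bar x_i)$ is within $Cr^\alpha\le C\Delta$ of a polynomial of degree at most $m$ in $b_i$.

The operator $I-\Pi$ annihilates such polynomials, and by Lemma B.3 it is bounded in $\|\cdot\|_\infty$. It is therefore enough to find a net of the stated size which approximates
$$g_i=f(x_i)-f(\bar x_i)$$
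to within $C\Delta$, and to let $\mathcal G$ be its image under $I-\Pi$.

We have $|g_i|\le Cr^2$, so if $\Delta\ge r^2$ we may use $\{0\}$. Assume now that $\Lambda:=r^2/\Delta>1$. By (5) this forces $\alpha>2$.

*The fixed dimension setting.* Let $s=\Lambda^{-1/(\alpha-1)}$, which lies in $[r,1]$ by (5). For a cell at scale $s$, let $T$ be the Taylor polynomial of $f$ of degree $m$ at its centre. For $i$ in this cell, $|\nabla(f-T)|\le Cs^{\alpha-1}$ along the segment from $\bar x_i$ to $x_i$. Hence
$$|g_i-(T(x_i)-T(\bar x_i))|\le Cs^{\alpha-1}r^2=C\Delta.$$
The nonconstant coefficients of $T$ are bounded. Rounding them to multiples of $\Delta$ adds an error of at most $C_d\Delta$. This gives a net of log-cardinality at most $C_ds^{-\gamma}\log n=C_d\Lambda^{\gamma/p}\log n$.

*The other two settings.* Here $p\le2$, so $\bar\alpha(p)<4$ and $r^4\le\Delta$ by (5). Put $F=\nabla f$ and $\varrho=\min\{\alpha-1,2\}$. Then $F$ and $DF$ are bounded, and
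$$|F(y)-F(x)-DF(x)(y-x)|\le C|y-x|^\varrho.\tag{7}$$
Moreover $|g_i-\langle F(x_i),v_i\rangle|\le C|v_i|^2\le C\Delta$. We proceed in three steps.

*Step 1: interpolate the gradient at every scale.* Let $J$ be the least integer with $2^{\varrho J}\ge\Lambda$. For $0\le j\le J$, take the chart at scale $2^{-j}$ of the cell containing $i$. Write $o$, $k_t$, $b^j_i$ and $v^j_i$ for its centre, anchors, coordinates and displacement. Define
$$F^j_i=F(x_o)+\sum_tb^j_{it}\big(F(x_{k_t})-F(x_o)\big).$$
Expanding about $x_o$ with (7), and using Lemma B.2, gives
$$|F(x_i)-F_i^j|\le|DF(x_o)v_i^j|+C2^{-\varrho j}\le C2^{-\varrho j}.$$
Set $F^{-1}_i=0$ and $G^j_i=\varphi(F^j_i-F^{j-1}_i)$. The difference lies in the span of $2\gamma+2$ gradients, so Lemma B.1(a) gives $|G^j_i|\le C2^{-\varrho j}$.

The vectors $F^J_i$ and $v_i$ lie in a span of $2\gamma+3$ gradients and points. So the same lemma and (5) give
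$$\Big|g_i-\sum_{j=0}^J\langle G_i^j,\varphi v_i\rangle\Big|\le C\big(\Delta+2^{-\varrho J}r^2+\epsilon r^2\big)\le C\Delta.\tag{8}$$

*Step 2: write each level as a linear function of observable features.* Let $W_j\subseteq\mathbb R^N$ consist of the vectors which are affine in $b_i^j$ on each cell at scale $2^{-j}$, and let $W_{-1}=\{0\}$. The space $W_j+W_{j-1}$ is determined by the projected points and has dimension at most $C2^{\gamma j}$. It contains each coordinate of $(G^j_i)_{i\le N}$.

Apply Lemma C.1 to this space and expand $G^j_i=\sum_te_t(i)w_t$, with vector coefficients $w_t$. Orthonormality gives
$$\sum_t|w_t|^2=\sum_i\pi_i|G_i^j|^2\le C2^{-2\varrho j}.$$
Form the concatenations $w^j=(w_t)_t$ and $\Xi^j_i=(e_t(i)\,\varphi v_i)_t$. Then
$$\langle G^j_i,\varphi v_i\rangle=\langle w^j,\Xi^j_i\rangle,\qquad|w^j|\le C2^{-\varrho j},\qquad|\Xi^j_i|\le C2^{\gamma j/2}r^2.$$

*Step 3: combine the levels.* Take weights with $\lambda_j^2=2^{(\varrho+\gamma/2)j}$, and set $w=(\lambda_jw^j)_j$ and $\Xi_i=(\lambda_j^{-1}\Xi^j_i)_j$. The sum in (8) equals $\langle w,\Xi_i\rangle$, and
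$$|w|^2\le C\Sigma,\qquad|\Xi_i|^2\le Cr^4\Sigma,\qquad\text{where }\Sigma=\sum_{j=0}^J2^{(\gamma/2-\varrho)j}.$$
The vectors $\Xi_i$ depend only on the projected points. Lemma C.2 provides a net of log-cardinality at most $C\Lambda^2\Sigma^2\log n$.

If $\varrho\ge\gamma/2$, then $p=\gamma/2$ and $\Sigma\le J+1\le C\log n$. If $\varrho<\gamma/2$, then $p=\varrho$ and $\Sigma\le C\Lambda^{\gamma/(2\varrho)-1}$. In both cases the log-cardinality is at most $C\Lambda^{\gamma/p}\log^3n$. ∎

## Appendix D. Bounding the expected risk

We select from $\mathcal G$ by pairwise tests, in the manner of Birgé (2006). Our tests discard the coordinates on which the two candidates are close.

**Lemma D.1** *Suppose that we observe $\mathbf w=g^*+\zeta\in\mathbb R^N$, where $\Pr\{\langle\zeta,v\rangle\ge t\}\le\exp(-t^2/(2|v|^2))$ for all $v\ne0$ and $t>0$. Suppose that a finite set $\mathcal G$ contains some $g_0$ with $\|g_0-g^*\|_\infty\le\delta$. Then there is a selection $\hat g\in\mathcal G$, depending only on $\mathbf w,\mathcal G,\delta$, and a random vector $T$ such that*
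$$\|\hat g-g^*-T\|_\infty\le5\delta,\qquad\mathbb E|T|^2\le32(1+\log\#\mathcal G).$$

**Proof** Let $T(g,g')$ be the vector $g'-g$ with all entries of modulus at most $4\delta$ set to zero. Say that $g'$ *challenges* $g$ if
$$\langle\mathbf w-(g+g')/2,\ T(g,g')\rangle\ge0.$$
Since $T(g',g)=-T(g,g')$, in every pair at least one candidate challenges the other. Let $\rho(g)$ be the maximum of $|T(g,g')|$ over the challengers $g'$ of $g$. Let $\hat g$ minimise $\rho$, and put $T=T(g_0,\hat g)$. The first claim is immediate, and
$$|T|\le\max\{\rho(g_0),\rho(\hat g)\}=\rho(g_0).$$

Fix $g'$ with $v=T(g_0,g')\ne0$. The nonzero entries of $v$ exceed $4\delta$ in modulus, so
$$\langle g^*-(g_0+g')/2,v\rangle\le\delta\|v\|_1-|v|^2/2\le-|v|^2/4.$$
Thus $g'$ challenges $g_0$ with probability at most $e^{-|v|^2/32}$. It follows that $\Pr\{\rho(g_0)^2>t\}\le\min\{1,\#\mathcal G\,e^{-t/32}\}$. Integrating over $t$ proves the second claim. ∎

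**Proof of Theorem 5** Consider first $N$ independent labelled examples, with all $N$ coins fair. Let $\hat y_i$ be the label of least estimated cost at $x_i$, and let $D_i=D_\Phi(\hat y_i,\eta(x_i))$. When $B_i=0$ the label $Y_i$ is not used. The excess risk of our classifier is therefore
$$\frac1N\sum_i\mathbb E[D_i\mid B_i=0]\le\frac2N\sum_i\mathbb E[D_i].\tag{9}$$

Condition on $\varphi,x_1,\dots,x_N$, and suppose that $\Omega$ occurs. We have $\mathbf y^l=\mathbf f^l+\xi^l$, where the entries of $\xi^l$ are independent, centred and confined to intervals of length two. By Hoeffding's inequality, both $\xi^l$ and $(I-\Pi)\xi^l$ satisfy the tail condition of Lemma D.1.

Apply that lemma to $(I-\Pi)\mathbf y^l$, with $\mathcal G$ from Proposition C.1 and $\delta=C_2\Delta$. This gives $\hat g^l$ and $T^l$. The estimation error for class $l$ is $\Pi\xi^l+\hat g^l-(I-\Pi)\mathbf f^l$. Its $i$th entry has modulus at most $A_i+T_i$, where
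$$A_i=5\delta+\max_l|(\Pi\xi^l)_i|,\qquad T_i=\max_l|T^l_i|.$$
Lemmas B.3 and D.1 give the conditional bounds
$$\Pr\{A_i\ge t\Delta\}\le Ce^{-ct^2},\qquad\mathbb E\sum_iT_i^2\le C(1+\log\#\mathcal G).$$

Since $\hat y_i$ minimises the estimated cost, $D_i\le C\max\{A_i,T_i\}$. If $D_i>0$ then $M_i:=M_\Phi(\eta(x_i))\le D_i$. Also $A_i\ge\Delta$. Considering separately the cases $T_i\le A_i$ and $T_i>A_i$, we obtain
$$D_i\le CA_i\mathbb 1\{M_i\le CA_i\}+CT_i^2/\Delta.\tag{10}$$

After increasing $C_\beta$, the margin condition holds for all $\zeta>0$. The variable $M_i$ is determined by $x_i$, and the tail bound for $A_i$ holds conditionally on the points. Splitting according to $2^j\Delta\le A_i<2^{j+1}\Delta$ gives
$$\mathbb E\big[\mathbb 1_\Omega A_i\mathbb 1\{M_i\le CA_i\}\big]\le C\sum_{j\ge0}2^j\Delta\,e^{-c4^j}(2^j\Delta)^\beta\le C\Delta^{1+\beta}.$$

For the second term in (10), raise the last inequality in (5) to the power $\beta+\gamma/p$ and rearrange. This yields
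$$(r^2/\Delta)^{\gamma/p}\log^3n\le\Delta^\beta r^{-\gamma}=n\Delta^{2+\beta}.$$
Also $\Delta^\beta r^{-\gamma}\ge r^{\bar\alpha(p)\beta-\gamma}\ge1$. By Proposition C.1 we therefore have $1+\log\#\mathcal G\le Cn\Delta^{2+\beta}$ on $\Omega$. So the second term in (10) contributes at most $C\Delta^{1+\beta}$ to (9).

Finally, the regret is bounded, so the complement of $\Omega$ contributes at most $C/n\le C\Delta^{1+\beta}$. ∎
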